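# Local convergence rate of the cautious BFGS algorithm with a modified Armijo-type line search

Claude

*Autonomous unpublished manuscript*

## Abstract

The cautious BFGS algorithm of Wan, Huang and Zheng starts each line search from a step size built on a Barzilai-Borwein quotient, instead of the unit step. We ask what remains of the superlinear convergence of BFGS. For runs converging to a nondegenerate minimizer with a Lipschitz Hessian, the answer depends on the line search parameters $\sigma$ and $\mu$. Convergence is two-step Q-superlinear if $\sigma(2+\mu)<1$, and only linear if $\sigma(2+\mu)>1$. In the first case we then study strictly convex quadratics in $n$ variables, started close enough to the minimizer that no update is skipped. If the initial matrix lies above or below the Hessian, the error after $k$ steps is at most $(Cn)^k/k!$ times the initial error. The factor $1/k!$ is sharp for every Hessian that is not a multiple of the identity. For such Hessians in two variables, Q-superlinear convergence fails for almost every pair of such a starting point and an initial matrix below the Hessian.

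**Keywords:** unconstrained optimization; inexact line search; BFGS; superlinear convergence; Boole map

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is smooth and has gradient $g$. The cautious BFGS method of Li and Fukushima [1] sets $d_k=-B_k^{-1}g_k$, $x_{k+1}=x_k+\alpha_kd_k$ and

$$B_{k+1}=\begin{cases}B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{y_k^Ts_k},&\text{if } \dfrac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon\|g_k\|^\gamma,\\[2mm] B_k,&\text{otherwise,}\end{cases} \tag{2}$$

with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Wan, Huang and Zheng [2] combined (2) with a search that backtracks from

$$\beta_k=-\frac{g_k^Td_k}{L_k\|d_k\|^2},\qquad\text{where}\quad L_k=\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2}\quad(k\ge1), \tag{3}$$

until

$$f(x_k+\alpha d_k)\le f(x_k)+\sigma\alpha\Big(g_k^Td_k-\tfrac12\alpha\mu L_k\|d_k\|^2\Big). \tag{4}$$

The quotient $L_k$ is that of Barzilai and Borwein [3], and a closely related rule was introduced by Shi and Shen [4]. It is proved in [2] that $\liminf\|g_k\|=0$, but no rate is given.

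The usual rate theory does not apply to this algorithm. Superlinear convergence of a quasi-Newton method requires $\alpha_k\to1$ once its directions approach the Newton directions [5]. The superlinear result in [1] and the explicit bounds in [6–8] are for methods that take the unit step or try it first. These bounds have the form $(C/k)^{k/2}$ for the distance to the solution. With exact line search, Liu, Li and Wen [9] constructed a nonquadratic example of Q-order one, which is still Q-superlinear. In contrast, $\beta_k$ is asymptotically the ratio of the curvatures of $f$ along two successive directions. This ratio need not be near one, however accurate $B_k$ is.

We therefore ask how fast the algorithm of [2] converges. To our knowledge, this question has not been studied. Our answers are as follows.

1. At a nondegenerate minimizer with a Lipschitz Hessian, a convergent run is two-step Q-superlinear if $\sigma(2+\mu)<1$, and only linear if $\sigma(2+\mu)>1$ (Theorem 1).
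2. Let $\sigma(2+\mu)<1$, let $f$ be quadratic with Hessian $A\succ0$, and start close enough to the minimizer that no update is skipped. If $B_0-A$ is semidefinite or $n=2$, the relative error is at most $(Cn)^k/k!$ (Theorem 2). For every nonscalar $A$, some such run has relative error at least $c^k/k!$ (Theorem 3).
3. In the same setting with $n=2$ and $A$ nonscalar, $\beta_k\not\to1$ for almost every $(x_0,B_0)$. Almost every run with $B_0\preceq A$ fails to be Q-superlinear (Theorem 4).

Section 2 states the algorithm and its form on quadratics. Section 3 treats general functions. The factorial upper bound is proved in Section 4, and the two negative results in Section 5. Section 6 concludes.

## 2 The algorithm and its normalized form

**Algorithm 1** (Wan, Huang and Zheng [2], with zero stopping tolerance)

Step 1. Fix $\sigma,\rho\in(0,1)$, $\mu\ge0$ and $\epsilon,\gamma>0$. Take $x_0$, a symmetric $B_0\succ0$ and $L_0>0$. Put $k=0$.

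Step 2. Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

Step 3. Put $\alpha_k=\rho^{j_k}\beta_k$, where $j_k\ge0$ is the least integer for which this step satisfies (4).

Step 4. Put $x_{k+1}=x_k+\alpha_kd_k$, compute $B_{k+1}$ and $L_{k+1}$ from (2) and (3), increase $k$ and go to Step 2.

As in [2], we consider only runs in which all $L_k$ are positive. Let $x^*$ be a stationary point with $A=\nabla^2f(x^*)\succ0$, and let $\kappa$ be the condition number of $A$. Define

$$z_k=A^{1/2}(x_k-x^*),\quad u_k=-A^{1/2}d_k,\quad H_k=A^{1/2}B_k^{-1}A^{1/2},\quad E_k=H_k-I,$$

$$R_k=\frac{d_k^TAd_k}{\|d_k\|^2},\qquad r_k=\frac{R_k}{L_k},\qquad \omega_k=\rho^{j_k}r_k.$$

Let $t_k=\pm u_k/\|u_k\|$, with either sign, and $P_k=I-t_kt_k^T$. Let $\theta_k$ be the angle between $t_{k-1}$ and $t_k$. We have $R_k=1/(t_k^TA^{-1}t_k)$, and the nonzero eigenvalues of $t_kt_k^T-t_{k-1}t_{k-1}^T$ are $\pm\sin\theta_k$. Hence

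$$|R_k/R_{k-1}-1|\le\kappa|\sin\theta_k|. \tag{5}$$

Throughout, $C$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line.

**Proposition 1** *Let $f$ be quadratic with Hessian $A$, and suppose that no update is skipped. Then $r_k=R_k/R_{k-1}$ for $k\ge1$, and $j_k$ is the least $j\ge0$ with*

$$\rho^j(r_k+\sigma\mu)\le2(1-\sigma). \tag{6}$$

*Moreover, with $a_k=t_k^Tz_k$,*

$$E_{k+1}=P_kE_kP_k,\qquad u_{k+1}=-a_k\big[(\omega_k-1)t_k+P_kE_kt_k\big]. \tag{7}$$

*If $h^{-1}I\preceq H_0\preceq hI$, the same holds for every $H_k$, and $h^{-1}\|u_k\|\le|a_k|\le h\|u_k\|$.*

*Proof* Since $y_{k-1}=As_{k-1}$, we have $L_k=R_{k-1}$. For $\alpha=\rho^j\beta_k$, subtracting $f(x_k)$ from both sides turns (4) into

$$\alpha g_k^Td_k\big(1-\tfrac12\rho^jr_k\big)\le\sigma\alpha g_k^Td_k\big(1+\tfrac12\mu\rho^j\big),$$

which is (6). The step $\alpha_k$ is $\omega_k$ times the exact line search step, so $z_{k+1}=z_k-\omega_ka_kt_k$. The inverse BFGS formula reads $H_{k+1}=P_kH_kP_k+t_kt_k^T$. This gives the formula for $E_{k+1}$ and preserves the spectral bounds. Since $u_k=H_kz_k$ and $P_ku_k=0$,

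$$u_{k+1}=P_kH_k(z_k-a_kt_k)+(1-\omega_k)a_kt_k=-a_kP_kE_kt_k+(1-\omega_k)a_kt_k.$$

Finally, $|a_k|=\|u_k\|\,t_k^TH_k^{-1}t_k$. □

**Remark 1** Put

$$\tau=\frac{2(1-\sigma)}{1+\sigma\mu}.$$

At $r_k=1$, the test (6) is $\rho^j\le\tau$. We have $\tau>1$ exactly when $\sigma(2+\mu)<1$. In that case $j_k=0$ whenever $r_k$ is close enough to one.

## 3 Local convergence for general functions

This section uses the following conditions.

**Assumption 1**

1. $g(x^*)=0$, $A=\nabla^2f(x^*)\succ0$, and $\nabla^2f$ is Lipschitz continuous near $x^*$.
2. Algorithm 1 generates an infinite sequence converging to $x^*$.

The first lemma adapts the classical arguments of [5, 10] to the step size (3).

**Lemma 1** *Under Assumption 1, there are $\delta_k\ge0$ with $\sum\delta_k^2<\infty$ such that, for large $k$,*

$$u_k=z_k+O(\delta_k\|z_k\|),\qquad \beta_k=R_k/R_{k-1}+O(\delta_k), \tag{8}$$

*and the test (4) for $\alpha=\rho^j\beta_k$ has the form*

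$$\rho^j\big(\beta_k+\sigma\mu+O(\delta_k)\big)\le2(1-\sigma), \tag{9}$$

*uniformly in $j$.*

*Proof* Discard finitely many iterates, so that the others lie in a ball on which $f$ is strongly convex. Since $f(x_k)$ decreases, $\|z_{k+1}\|=O(\|z_k\|)$. With $\zeta_k=\|z_{k-1}\|$, we have

$$y_k=As_k+O(\zeta_k\|s_k\|),\qquad L_k=R_{k-1}+O(\zeta_k).$$

As $g_k\to0$, only finitely many updates are skipped. Also $\|\beta_kd_k\|\le\|g_k\|/L_k=O(\zeta_k)$. By Taylor's formula, (4) therefore reduces to (6) with $r_k$ replaced by $r_k+O(\zeta_k)$. Thus $j_k$ is bounded, and

$$f(x_k)-f(x_{k+1})\ge c\,(g_k^Td_k)^2/\|d_k\|^2.$$

We use Theorem 2.1 of Byrd and Nocedal [10]: if $y_i^Ts_i/\|s_i\|^2$ is bounded below by a positive number and $\|y_i\|^2/y_i^Ts_i$ is bounded above, then there is $c>0$ such that, for every $k$, the BFGS matrices satisfy $s_i^TB_is_i\ge c\|s_i\|\|B_is_i\|$ for at least half of the first $k$ indices. At these indices $f$ decreases by at least $c\|g_i\|^2$. Hence convergence is R-linear, and $\sum\zeta_k<\infty$.

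The inverse update has the form $H_{k+1}=V_k^TH_kV_k+(1+O(\zeta_k))t_kt_k^T$ with $V_k=P_k+O(\zeta_k)$. It sends $I$ to $I+O(\zeta_k)$. If $h^{-1}I\preceq H_k\preceq hI$, the same bounds therefore hold for $H_{k+1}$ with $h(1+C\zeta_k)$ in place of $h$. So $H_k$ and $H_k^{-1}$ are bounded, and $E_{k+1}=P_kE_kP_k+O(\zeta_k)$. Consequently,

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_kt_k\|^2+O(\zeta_k),$$

and $\delta_k=\|E_kt_k\|+\zeta_k$ is square summable. Now (8) and (9) follow from

$$u_k-H_k^{-1}E_ku_k=A^{-1/2}g_k=z_k+O(\zeta_k\|z_k\|),\qquad \beta_k=r_k\,t_k^TH_k^{-1}t_k.\qquad\square$$

**Theorem 1** *Let Assumption 1 hold.*

1. *If $\sigma(2+\mu)<1$, then*
$$\sum_k\frac{\|x_{k+2}-x^*\|^2}{\|x_k-x^*\|^2}<\infty.$$
*In particular, convergence is two-step Q-superlinear, and $\|x_k-x^*\|\le(C/k)^{k/4}$ for $k\ge1$.*
2. *If $\sigma(2+\mu)>1$, then $\beta_k\to1$ and $\liminf\|x_{k+1}-x^*\|/\|x_k-x^*\|\ge1-\rho$. If $\tau$ is not an integer power of $\rho$, this ratio converges to $1-\rho^j$, where $j$ is the least integer with $\rho^j<\tau$.*

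*Proof* From $z_{k+1}=z_k-\alpha_ku_k$, (5) and (8),

$$z_{k+1}=(1-\alpha_k)z_k+O(\delta_k\|z_k\|),\qquad |\beta_k-1|\le C(|\sin\theta_k|+\delta_k). \tag{10}$$

Moreover, $P_kz_{k+1}=P_kz_k=O(\delta_k\|z_k\|)$ and $\|P_ku_{k+1}\|=|\sin\theta_{k+1}|\,\|u_{k+1}\|$. Hence (8) gives

$$|\sin\theta_{k+1}|\,\|z_{k+1}\|\le C(\delta_k+\delta_{k+1})\|z_k\|. \tag{11}$$

Thus a step that does not reduce the error much is followed by an almost parallel direction.

Let $\tau>1$. If $|\sin\theta_k|+\delta_k$ is small, then $\alpha_k=\beta_k$ by (9). Since $\alpha_k$ is bounded, $|\alpha_k-1|\le C(|\sin\theta_k|+\delta_k)$ in all cases. By (10) and (11),

$$\|z_{k+2}\|\le C(|\sin\theta_{k+1}|+\delta_{k+1})\|z_{k+1}\|\le C(\delta_k+\delta_{k+1})\|z_k\|.$$

This proves the summability. The explicit bound follows from the arithmetic-geometric mean inequality, applied to the even and odd indices separately.

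Let $\tau<1$. By (9), a trial step $\beta_k$ near one is rejected when $k$ is large. If $\alpha_k\to1$, then eventually $j_k\ge1$, and so $R_k/R_{k-1}\ge1/\rho-o(1)$. This is impossible, because $R_k$ is bounded. Hence there is $\eta\in(0,(1-\rho)/2)$ with $|\alpha_k-1|\ge\eta$ infinitely often.

For any large such $k$, (10) and (11) give $\sin\theta_{k+1}=O(\delta_k+\delta_{k+1})$. Then $\beta_{k+1}$ is near one and is rejected, so $\alpha_{k+1}\le\rho\beta_{k+1}\le1-\eta$. By induction, $|\alpha_k-1|\ge\eta$ for all large $k$, and so $\beta_k\to1$. By (10), the error ratio is $1-\rho^{j_k}+o(1)$, and (9) gives the assertions. □

**Remark 2** The experiments in [2] use $\sigma=0.2$, $\rho=0.3$ and $\mu=1$, which fall under part 1. With $\mu=4$ instead, every run satisfying Assumption 1 has asymptotic error ratio exactly $0.7$.

## 4 Factorial convergence on quadratic functions

From now on we impose the following conditions.

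**Assumption 2**

1. $f$ is quadratic with Hessian $A\succ0$, and $\sigma(2+\mu)<1$.
2. $\epsilon\|g(x)\|^\gamma\le\lambda_{\min}(A)$ whenever $f(x)\le f(x_0)$.

The second condition holds for $x_0$ near $x^*$ and ensures that no update is skipped. Fix $h$ as in Proposition 1. In this section, $C$ depends only on $\kappa$, $h$, $\sigma$ and $\mu$. By (5), Remark 1 and $0<\omega_k\le\kappa$,

$$|\omega_k-1|\le C|\sin\theta_k|\qquad(k\ge1).$$

Since $E_kt_{k-1}=0$, (7) then yields

$$\|u_{k+1}\|\le C\|u_k\|\,|\sin\theta_k|\qquad(k\ge1). \tag{12}$$

Suppose that $B_0-A$ is semidefinite. Choose $\varsigma=\pm1$ so that $G_k=\varsigma E_k\succeq0$ for all $k$. Fix $N\ge3$ with $x_N\ne x^*$. By (12), $\sin\theta_k\neq0$ for $1\le k\le N-1$. By (7), the signs of $t_k$ and $\theta_k$ can be chosen so that, for these $k$,

$$t_k=\cos\theta_k\,t_{k-1}+\sin\theta_k\,v_k,\qquad|\theta_k|\le\pi/2.$$

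Here $v_1$ is a unit vector along $P_0G_0t_0$, and

$$v_{k+1}=P_kG_kv_k/\nu_k,\qquad\nu_k=\|P_kG_kv_k\|>0\qquad(1\le k\le N-2).$$

With this notation, (7) becomes

$$u_{k+1}=-a_k\big[(\omega_k-1)t_k+\varsigma\nu_k\sin\theta_k\,v_{k+1}\big]. \tag{13}$$

In particular,

$$\|u_{k+1}\|\,|\sin\theta_{k+1}|=|a_k|\,\nu_k\,|\sin\theta_k|. \tag{14}$$

The rate is therefore governed by the product of the $\nu_k$. To estimate it, put

$$q_k=v_k^TG_kv_k,\quad p_k=q_k\cos^2\theta_k,\quad F_k=\log R_k,\quad \bar v_k=-\sin\theta_k\,t_{k-1}+\cos\theta_k\,v_k,$$

and let $\eta_k$ be the angle between $\bar v_k$ and $v_{k+1}$.

**Lemma 2** *For $1\le k\le N-2$,*

$$p_k\le\nu_k\le\sqrt{q_kq_{k+1}},\qquad p_k\cos^2\theta_{k+1}\le p_{k+1}\cos^2\eta_k, \tag{15}$$

$$\nu_k\le\varsigma(F_{k+1}-F_k)+C\big(\sin^2\theta_k+\sin^2\theta_{k+1}+\sin^2\eta_k\big). \tag{16}$$

*Proof* Both $\bar v_k$ and $v_{k+1}$ are orthogonal to $t_k$, and $G_kt_{k-1}=0$. Hence

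$$\nu_k\cos\eta_k=q_k\cos\theta_k\ge0,\qquad\nu_k=v_{k+1}^TG_kv_k,\qquad q_{k+1}=v_{k+1}^TG_kv_{k+1}.$$

The first identity gives $p_k\le\nu_k$. The Cauchy-Schwarz inequality gives $\nu_k^2\le q_kq_{k+1}$. Together with the first identity, this yields $p_k\le q_{k+1}\cos^2\eta_k$, and (15) follows.

Since $\nu_k\le h$ and $|F_{k+1}-F_k|\le\log\kappa$, it suffices to prove (16) when $\theta_k$ and $\theta_{k+1}$ are small. Then $\omega_k=r_k=\exp(F_k-F_{k-1})$. Let $e$ be the gradient of $-\log(t^TA^{-1}t)$ on the unit sphere at $t_k$. We have $t_{k-1}=\cos\theta_k\,t_k-\sin\theta_k\,\bar v_k$. Taylor's formula along great circles gives

$$\frac{\omega_k-1}{\sin\theta_k}=e^T\bar v_k+O(|\theta_k|),\qquad F_{k+1}-F_k=\theta_{k+1}e^Tv_{k+1}+O(\theta_{k+1}^2).$$

By (13), $\varsigma\nu_k=\tan\theta_{k+1}\,(\omega_k-1)/\sin\theta_k$. Therefore

$$\varsigma\nu_k=F_{k+1}-F_k+O\big(|\theta_{k+1}|\,(|\theta_k|+|\theta_{k+1}|+\|v_{k+1}-\bar v_k\|)\big).$$

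As $\cos\eta_k\ge0$, we have $\|v_{k+1}-\bar v_k\|^2\le2\sin^2\eta_k$. This proves (16). □

Inequality (16) says that the curvature drifts in one direction at speed $\nu_k$, unless the vectors turn. The total drift is bounded. The next lemma bounds the turning at each scale.

**Lemma 3** *For every $\delta>0$, at most $Cn/\delta$ indices $1\le k\le N-2$ satisfy $q_k\ge\delta$. The same holds for $\nu_k$.*

*Proof* Put $\chi_k=p_k/(\delta+p_k)$ and $T_k=\chi_k(1-\chi_{k+1})\sin^2\theta_{k+1}$. All sums below run over $1\le k\le N-2$. We first show that

$$\sum T_k\le n. \tag{17}$$

Let $Y_k=(I+G_k/\delta)^{-1}$. Then $Y_{k+1}^{-1}=P_kY_k^{-1}P_k+t_kt_k^T$, so

$$Y_{k+1}=Y_k-\frac{Y_kt_kt_k^TY_k}{t_k^TY_kt_k}+t_kt_k^T.$$

Let $2\le k\le N-1$ and $Q_k=v_k^T(Y_k-Y_k^2)v_k/v_k^TY_kv_k\ge0$. We have $Y_kt_{k-1}=t_{k-1}$, and $v_k^TY_kv_k\ge1/(1+q_k/\delta)$ by Jensen's inequality. Thus

$$\operatorname{tr}Y_{k+1}-\operatorname{tr}Y_k=\frac{Q_k\sin^2\theta_k}{\cos^2\theta_k/(v_k^TY_kv_k)+\sin^2\theta_k}\ge Q_k(1-\chi_k)\sin^2\theta_k.$$

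We claim that $Q_k\ge\chi_{k-1}$, and may assume $p_{k-1}>0$. Then $G_k\bar v_{k-1}=\nu_{k-1}\cos\theta_{k-1}\,v_k\ne0$ and $\bar v_{k-1}^TG_k\bar v_{k-1}=p_{k-1}$. Let $X$ be distributed according to the spectral measure of $G_k/\delta$ at $\bar v_{k-1}$. The Cauchy-Schwarz inequality and the convexity of $x^2/(1+x)$ give

$$Q_k=\frac{\mathbb E[X^3/(1+X)^2]}{\mathbb E[X^2/(1+X)]}\ge\frac{\mathbb E[X^2/(1+X)]}{\mathbb EX}\ge\frac{\mathbb EX}{1+\mathbb EX}=\chi_{k-1}.$$

Since $0<\operatorname{tr}Y_k\le n$, summation proves (17).

Next, (15) gives $p_{k+1}\sin^2\eta_k\le p_{k+1}-p_k+p_k\sin^2\theta_{k+1}$. Multiplying by $\delta/((\delta+p_k)(\delta+p_{k+1}))$, we obtain

$$0\le\chi_{k+1}(1-\chi_k)\sin^2\eta_k\le\chi_{k+1}-\chi_k+T_k.$$

Hence

$$\sum|\chi_{k+1}-\chi_k|\le2n+1,\qquad\sum\chi_{k+1}(1-\chi_k)\sin^2\eta_k\le n+1. \tag{18}$$

Let $\psi_k=\chi_k(1-\chi_k)$. Each of $\psi_k$ and $\psi_{k+1}$ is within $|\chi_{k+1}-\chi_k|$ of both $\chi_k(1-\chi_{k+1})$ and $\chi_{k+1}(1-\chi_k)$. So (17) and (18) imply

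$$\sum\psi_k\big(\sin^2\theta_k+\sin^2\theta_{k+1}+\sin^2\eta_k\big)\le Cn.$$

Summation by parts, (18) and $|F_k-F_1|\le\log\kappa$ give $|\sum\psi_k(F_{k+1}-F_k)|\le Cn$. Multiplying (16) by $\psi_k$ and using $p_k\le\nu_k$, we conclude that

$$\delta\sum\chi_k^2=\sum\psi_kp_k\le Cn.$$

Thus at most $Cn/\delta$ indices have $p_k\ge\delta$. Furthermore,

$$q_k-p_k=t_k^TG_kt_k=\operatorname{tr}G_k-\operatorname{tr}G_{k+1},$$

and these nonnegative numbers sum to at most $nh$. So at most $Cn/\delta$ indices have $q_k\ge2\delta$, which proves the first assertion. The second follows from $\nu_k\le\max(q_k,q_{k+1})$. The one extra index is absorbed in the constant, because the count is zero unless $\delta\le h$. □

**Theorem 2** *Let Assumption 2 hold. Suppose that $B_0\succeq A$, or $B_0\preceq A$, or $n=2$. Then*

$$\|A^{1/2}(x_k-x^*)\|\le\frac{(Cn)^k}{k!}\,\|A^{1/2}(x_0-x^*)\|$$

*for every iterate, where $C$ depends only on $\kappa$, $h$, $\sigma$ and $\mu$.*

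*Proof* Suppose first that $B_0-A$ is semidefinite. Since $\|z_k\|$ decreases, we need only consider an index $N\ge3$ with $x_N\ne x^*$. By Lemma 3, the $i$th largest of $\nu_1,\dots,\nu_{N-2}$ is at most $Cn/i$. By (12) and (14),

$$\|u_N\|\le C\|u_{N-1}\|\,|\sin\theta_{N-1}|\le Ch^{N-2}\|u_1\|\prod_{k=1}^{N-2}\nu_k\le\frac{(Cn)^N}{N!}\|u_1\|.$$

This proves the bound, because $u_k=H_kz_k$. If $n=2$, then $E_1$ has rank at most one and is therefore semidefinite. We then apply the first case to the run starting at $x_1$. □

## 5 Sharpness and failure of Q-superlinear convergence

Let Assumption 2 hold, let $n=2$, and let $A$ be nonscalar. As in Powell's study of unit steps [11], the iteration reduces to a recurrence for angles and one eigenvalue.

Write $t_k=(\cos\varphi_k,\sin\varphi_k)^T$ in an orthonormal eigenbasis of $A$, with $\varphi_k$ defined modulo $\pi$. From now on the sign of $\theta_k$ is fixed by $\theta_k=\varphi_k-\varphi_{k-1}$, and we put $S_k=\varphi_k+\varphi_{k-1}$. For $k\ge1$ we have $E_k=\lambda_kP_{k-1}$ with a scalar $\lambda_k$. By (7) and (12), the run is infinite exactly when $\lambda_1\ne0$ and $\sin2\theta_k\ne0$ for all $k\ge1$. In that case,

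$$\lambda_{k+1}=\lambda_k\cos^2\theta_k,\qquad\cot\theta_{k+1}=\frac{(\omega_k-1)\cot\theta_k}{\lambda_{k+1}}. \tag{19}$$

Order the eigenvectors so that $1/R_k$ is proportional to $M(\varphi_k)$, where

$$M(\varphi)=1+b\sin^2\varphi,\qquad b\lambda_1>0.$$

Thus $b$ is $\kappa-1$ or $1/\kappa-1$. Put $\Lambda_k=\lambda_k/b>0$. Since $r_k-1=-b\sin\theta_k\sin S_k/M(\varphi_k)$, a step with $j_k=0$ satisfies

$$\Lambda_{k+1}=\Lambda_k\cos^2\theta_k,\qquad\tan\theta_{k+1}=-\frac{\Lambda_kM(\varphi_k)\cos\theta_k}{\sin S_k}. \tag{20}$$

We call $(\varphi_{k-1},\varphi_k,\Lambda_k)$ the *state*. The numbers $q_k=|\lambda_k|$ decrease, so Lemma 3, applied from $x_1$ on, gives $\Lambda_k=O(1/k)$ on every infinite run.

**Remark 3** For small angles, (20) is close to $\varphi_{k+1}=\varphi_k-\Lambda_k/(\varphi_k+\varphi_{k-1})$. This is a delayed form of Boole's map $x\mapsto x-1/x$ [12]. The direction is drawn toward an eigenvector, and is thrown away when it comes too close. This picture only motivates the proofs, which use the standard tools of expansion and bounded distortion.

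Let $\delta>0$ be small enough that $j_k=0$ whenever $|\varphi_{k-1}|,|\varphi_k|<\delta$. Fix $|\varphi_0|<\delta$ and $\Lambda_1>0$, and regard $\xi=\varphi_1$ as a parameter. Let $\Omega_k$ be the open set of $\xi$ for which (20), with the principal arctangent, defines $\varphi_1,\dots,\varphi_k\in(-\delta,\delta)$. Primes denote derivatives in $\xi$. Until the end of Lemma 5, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $k$ and in the initial state.

**Lemma 4** *If $\delta$ is small enough, then on $\Omega_k$,*

$$0=\varphi_0'<\varphi_1'<\dots<\varphi_k',\qquad|S_k''|\le\frac{2\varphi_k'S_k'}{\sqrt{\Lambda_k}}. \tag{21}$$

*On every interval in $\Omega_k$, the function $\Lambda_k$ is constant up to a factor $1+o(1)$.*

*Proof* Put $W_k=\sum_{i\le k}|\theta_i''|$. We prove by induction that $\theta_k'>0$ and $W_k\le2(\varphi_k')^2/\sqrt{\Lambda_k}$ on $\Omega_k$. These statements, for indices up to $k$, imply (21), because $|S_k''|\le W_k+W_{k-1}$ and $\Lambda_k$ is nonincreasing in $k$. They are clear for $k=1$.

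Assume them up to $k$ and work on $\Omega_{k+1}$. Abbreviate $p=\varphi_k'$, $S=S_k$, $\Lambda=\Lambda_k$ and $\theta=\theta_{k+1}$. Then $p\le S'\le2p$ and $|S|,|\theta|<2\delta$. Write $\ell=\log|\tan\theta|=U-\log|\sin S|$, where

$$U=\log\Lambda_1+2\sum_{i<k}\log\cos\theta_i+\log\cos\theta_k+\log M(\varphi_k).$$

The $\theta_i'$ with $i\le k$ are positive and sum to $p$. Hence $|U'|\le C\delta p$ and $|U''|\le C(p^2+\delta W_k)$. It follows that

$$\ell'=-(1+o(1))\frac{S'}{S},\qquad|\ell''|\le(1+o(1))\Big(\frac{2pS'}{\sqrt\Lambda\,|S|}+\frac{(S')^2}{S^2}\Big).$$

By (20), $\theta=-(1+o(1))\Lambda/S$. Therefore

$$\theta'=\ell'\sin\theta\cos\theta=(1+o(1))\Lambda S'/S^2>0.$$

In particular,

$$\frac{(S')^2}{S^2}\le(1+o(1))\frac{2p\theta'}{\Lambda}\le(1+o(1))\frac{(p+\theta')^2}{2\Lambda}.$$

Since $\theta''=\sin\theta\cos\theta\,(\ell''+(\ell')^2\cos2\theta)$, we obtain, for small $\delta$,

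$$\frac{|\theta''|}{\theta'}\le\Big|\frac{\ell''}{\ell'}\Big|+|\ell'|\le(1+o(1))\frac{2p+\sqrt2\,(p+\theta')}{\sqrt\Lambda}\le\frac{4p+2\theta'}{\sqrt\Lambda}.$$

Thus $W_{k+1}\le2(p+\theta')^2/\sqrt\Lambda$, which completes the induction.

Finally, $|(\log\Lambda_k)'|\le2\tan(2\delta)\,\varphi_k'$. So $\log\Lambda_k$ varies by $O(\delta^2)$ on any interval in $\Omega_k$. □

**Theorem 3** *Let $n\ge2$, let $f$ be quadratic with nonscalar Hessian $A\succ0$, and let $\sigma(2+\mu)<1$. There are $c>0$ and initial data satisfying Assumption 2 such that*

$$\|A^{1/2}(x_k-x^*)\|\ge\frac{c^k}{k!}\,\|A^{1/2}(x_0-x^*)\|>0\qquad\text{for all }k.$$

*The matrix $B_0$ can be taken arbitrarily close to $A$, with whichever of $B_0\preceq A$ and $B_0\succeq A$ is prescribed.*

*Proof* It suffices to treat $n=2$. In higher dimensions we work in the plane of two eigenvectors with different eigenvalues, and let $B_0$ agree with $A$ on its orthogonal complement.

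Choose either sign of $b$. Take $\varphi_0=0$, and take $\Lambda_1$ small, with $22\sqrt{\Lambda_1}<\delta$. We construct nested compact intervals $J_k\subset\Omega_k$. With $l_k=\max_{J_k}\sqrt{\Lambda_k}$, which is nonincreasing, we require that $\varphi_k(J_k)$ have length at least $l_k$, and that $|\theta_k|\le11l_1$ and $|\varphi_k|\le22l_1$ on $J_k$. Start with $J_1=[\sqrt{\Lambda_1},2\sqrt{\Lambda_1}]$.

If $|S_k|\ge l_k/10$ on $J_k$, let $J_{k+1}=J_k$. Otherwise the interval $S_k(J_k)$ meets $(-l_k/10,l_k/10)$, and it has length at least $l_k$ by (21). It therefore contains one of the intervals $\pm[l_k/10,l_k/5]$. Let $J_{k+1}$ be the preimage of that interval in $J_k$.

In both cases (20) gives $|\theta_{k+1}|\le11l_k$ on $J_{k+1}$. If $\varphi_k\varphi_{k-1}\ge0$, then $\theta_{k+1}\varphi_k\le0$. If not, then $|\varphi_k|\le|\theta_k|$. Hence

$$|\varphi_{k+1}|\le\max\big(|\varphi_k|,\ |\theta_k|+|\theta_{k+1}|\big)\le22l_1,$$

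and $J_{k+1}\subset\Omega_{k+1}$. In the first case, the length requirement follows from $\varphi_{k+1}'>\varphi_k'$. In the second, $|\theta_{k+1}|$ equals $(10+o(1))l_k$ and $(5+o(1))l_k$ at the two ends of $J_{k+1}$, and the requirement follows from $\varphi_{k+1}'>\theta_{k+1}'>0$.

Take $\xi\in\bigcap_kJ_k$. All $\theta_k$ are nonzero, and $\theta_k^2\le C\Lambda_k$ by the construction and Lemma 4. Consequently,

$$\frac1{\Lambda_{k+1}}-\frac1{\Lambda_k}=\frac{\tan^2\theta_k}{\Lambda_k}\le C,$$

and so $\nu_k=|b\Lambda_k\cos\theta_k|\ge c/k$.

This orbit is a run of Algorithm 1 started at index 1. Indeed, take $H_1=I+b\Lambda_1P_0$ and $L_1=1/(t_0^TA^{-1}t_0)$, and let $z_1$ be a small nonzero multiple of $H_1^{-1}t_1$. By (14),

$$\|u_{k+1}\|\ge\|u_1\|\,|\sin\theta_1|\prod_{i=1}^k\frac{\nu_i}{h}\ge\frac{c^k}{k!}\|u_1\|\qquad(k\ge1).$$

Shifting the index by one proves the theorem. □

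The runs just constructed keep their directions near an eigenvector. We now show that this behavior is exceptional.

**Lemma 5** *For small $\delta$, the states whose runs are infinite and satisfy $|\varphi_k|<\delta/4$ for all $k\ge0$ form a null set.*

*Proof* By Fubini's theorem we may fix $\varphi_0$ and $\Lambda_1$. Let $Z$ be the corresponding set of $\xi$. Call $k$ *close* at $\xi$ if $|S_k|\le2\sqrt{\Lambda_k}$. We first claim that

$$\sum_{k\text{ close}}\theta_{k+1}^2=\infty\qquad\text{on }Z. \tag{22}$$

By (20) and the identity $S_k=S_{k+1}-\theta_k-\theta_{k+1}$,

$$(1+o(1))\Lambda_k=-\theta_{k+1}S_k=\varphi_k^2-\varphi_{k+1}^2+\theta_{k+1}(\theta_k+\theta_{k+1}).$$

Hence $\sum_{k\le N}|\theta_{k+1}S_k|\le C+2\sum_{k\le N}\theta_{k+1}^2$. If $k$ is not close, then $|\theta_{k+1}S_k|\ge3\theta_{k+1}^2$. So if (22) failed, both $\sum\theta_k^2$ and $\sum\Lambda_k$ would be finite. But finiteness of the first sum makes $\Lambda_k=\Lambda_1\prod_{i<k}\cos^2\theta_i$ tend to a positive limit. This contradiction proves (22).

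We next show that the sum in (22) is integrable over $Z$. Let $J$ be a component of $\Omega_k$ containing a point $\xi_0\in Z$ at which $k$ is close. Put $l^2=\sup_J\Lambda_k$ and $s=l^2/(3\delta)$.

For $i<k$, the function $S_i$ stays away from zero on $J$, by (20) and $|\theta_{i+1}|<2\delta$. So at each end of $J$, one of the monotone functions $\varphi_1,\dots,\varphi_k$ tends to $\pm\delta$. Since $S_k'\ge\varphi_i'$ for $i\le k$, the function $S_k$ changes by more than $3\delta/4$ between $\xi_0$ and each end. As $|S_k(\xi_0)|<\delta/2$, we get $S_k(J)\supset[-\delta/4,\delta/4]$.

On $J\cap\Omega_{k+1}$ we have $|\theta_{k+1}S_k|=(1+o(1))l^2$. It follows that $|S_k|\ge s$ there, and that $|S_k(\xi_0)|\ge3s$. In particular, $s\le\min(\delta/6,2l/3)$.

Let $\tilde J=\{\xi\in J:|S_k|\le2l\}$. Then $S_k(\tilde J)\supset(-s,s)$, and the preimage of $(-s,s)$ lies outside $\Omega_{k+1}$. By Lemma 4, $|d\log S_k'/dS_k|\le3/l$. So on $\tilde J$, the derivative $S_k'$ is within a factor $e^{12}$ of a constant $D$. Therefore

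$$|J\setminus\Omega_{k+1}|\ge\frac{cs}{D},\qquad\int_{\tilde J\cap Z}\theta_{k+1}^2\,d\xi\le\frac CD\int_{|S|\ge s}\frac{l^4}{S^2}\,dS\le\frac{C\delta^2s}{D},$$

with absolute constants. The sets $J\setminus\Omega_{k+1}$, over all $k$ and $J$, are disjoint subsets of $(-\delta,\delta)$. Summing over them shows that the left side of (22) has a finite integral over $Z$. Thus $|Z|=0$. □

The condition $r_k\to1$ does not immediately force $\varphi_k\to0$, since the directions $\varphi$ and $-\varphi$ have the same curvature. The last lemma describes the other possibilities. Put

$$\mathcal J_k=\frac{\sin^2\theta_{k+1}\,|\cos2\varphi_{k-1}|}{\Lambda_kM(\varphi_k)}.$$

**Lemma 6** *Suppose that an infinite run satisfies either (a) $r_k\to1$, or (b) $\lambda_1>0$ and $\omega_k\to1$. Then $j_k=0$ for all large $k$, and either $\sin\varphi_k\to0$ or $\mathcal J_k\to\infty$.*

*Proof* Let $w_k=\sin^2\varphi_k$ and $D_k=w_k-w_{k-1}=\sin\theta_k\sin S_k$. Along the indices with $j_k=0$ we have $r_k\to1$, and so $D_k\to0$. Large indices with $j_k\ge1$ can occur only in case (b). For them $r_k\ge1/\rho-o(1)$ and $b>0$, so $D_k\le-d$ for a fixed $d>0$.

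We first prove that $w_k$ converges. Let $K\subset(0,1)$ be a compact interval of length less than $d$. Consider a string of consecutive large indices with $w_{k-1},w_k\in K$. On it $j_k=0$, $D_k=o(1)$, and

$$|\sin\theta_k|+|\sin S_k|\ge|\sin2\varphi_k|\ge2c_0$$

for some $c_0>0$ depending on $K$. Call $k$ *straight* if $|\sin S_k|\ge c_0$, and *turning* otherwise.

If $k$ is straight, then modulo $\pi$ we have $\theta_k=o(1)$ and $\theta_{k+1}=O(\Lambda_k)$. With these representatives, $\sin S_{k+1}=\sin S_k+o(1)$ and $\theta_{k+1}\sin S_k<0$. Hence $D_{k+1}<0$, and $k+1$ is straight if it belongs to the string. If $k$ and $k+1$ are both turning, (20) gives

$$|D_k|\le|\sin S_k|\le C\Lambda_k|\cos\theta_k|,\qquad\Lambda_{k+1}\le(1-c_0^2)\Lambda_k. \tag{23}$$

So a string consists of turning indices followed by straight ones. The sum of its positive $D_k$ is bounded by a geometric series from (23), plus one term for the last turning index and one for the first straight index. This sum tends to zero as the start of the string tends to infinity. Since also $\limsup D_k\le0$, the sequence $w_k$ crosses $K$ upward only finitely often. As $K$ is arbitrary, $w_k$ has a limit $w$. In particular, $j_k=0$ eventually. If $w=0$, we are done.

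Suppose that $0<w<1$. Then all large indices form one string. If one of them were straight, all later ones would be, and $\theta_{k+1}=O(\Lambda_k)=O(1/k)$ modulo $\pi$. Then $\prod\cos^2\theta_k>0$, which contradicts $\Lambda_k\to0$. So (23) holds for all large $k$, and $\sum\Lambda_k<\infty$. By (23), both $|\cos2\varphi_k|=|\cos(S_k+\theta_k)|$ and $|\cos2\varphi_{k-1}|=|\cos(S_k-\theta_k)|$ equal $(1+O(\Lambda_k))|\cos\theta_k|\neq0$. Their ratio is $1+O(\Lambda_k)$, so $|\cos2\varphi_k|$ has a positive limit. Hence $\mathcal J_k\ge c/\Lambda_k\to\infty$.

Suppose that $w=1$, and write $\varphi_k=\pi/2+\psi_k$ with $\psi_k\to0$. For large $k$, (20) gives

$$\theta_{k+1}(\psi_k+\psi_{k-1})\ge c\Lambda_k>0. \tag{24}$$

If $|\psi_k|\ge|\psi_{k-1}|$, then (24) gives $|\psi_{k+1}|>|\psi_k|$, and induction contradicts $\psi_k\to0$. So $|\psi_k|$ eventually decreases strictly. Then $\theta_{k+1}$ has the sign of $-\psi_k$ and, by (24), also that of $\psi_{k-1}$. The signs of $\psi_k$ therefore alternate, and $|\theta_k|\ge|\theta_{k+1}|\ge|\psi_k|$. By (24),

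$$\psi_{k-1}^2-\psi_k^2=|\theta_k|\,|\psi_k+\psi_{k-1}|\ge c\Lambda_k.$$

Thus $\theta_{k+1}^2\ge\psi_k^2\ge c\sum_{i>k}\Lambda_i$. Since $\Lambda_{i+1}/\Lambda_i\to1$, we obtain $\theta_{k+1}^2/\Lambda_k\to\infty$, and again $\mathcal J_k\to\infty$. □

**Theorem 4** *Let $n=2$, let $A$ be nonscalar, and fix $L_0>0$. For Lebesgue almost every $(x_0,B_0)$ for which Assumption 2 holds, the following statements are true.*

1. *The run is infinite, and $\beta_k$ does not converge to one.*
2. *If $B_0\preceq A$, or if $\rho\kappa<1$, then*
$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}>0.$$

*Proof* We first show that the initial data whose runs ever meet a given null set of states form a null set.

The map $(x_0,B_0)\mapsto(u_0,E_0)$ is a diffeomorphism onto an open set. Use polar coordinates for $u_0$, and write $E_0$ in the frame $(t_0,t_0^\perp)$. Then $\lambda_1$ is the second diagonal entry, and $\tan\theta_1$ is the off-diagonal entry divided by $\omega_0-1$. The number $\omega_0$ depends only on $\varphi_0$, and equals one for only finitely many $\varphi_0$. By Fubini's theorem, the first state is defined almost everywhere, and null sets of first states have null preimages.

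The map $\Phi$ from one state to the next has finitely many analytic branches, indexed by $j_k$. Use $(\varphi_{k-1},\varphi_k,\Lambda_{k+1})$ as coordinates on its domain. By (19), the Jacobian of branch $j$ vanishes only at critical points of

$$\varphi_{k-1}\mapsto\Big(\rho^j\frac{M(\varphi_{k-1})}{M(\varphi_k)}-1\Big)\cot(\varphi_k-\varphi_{k-1}).$$

This analytic function vanishes at $\theta_k=\pi/2$ but not identically, so its critical points are isolated. Hence null sets have null preimages under $\Phi$, which proves the claim. Applied to the set $\{\sin2\theta_k=0\}$, the claim shows that almost every run is infinite.

Next we show that almost no run satisfies the hypothesis of Lemma 6. A run with $\sin\varphi_k\to0$ enters the null set of Lemma 5. For the other alternative, rewrite (20) as

$$\cot\theta_{k+1}=-\frac{\sin2\varphi_k+\sin2\varphi_{k-1}}{2\Lambda_{k+1}M(\varphi_k)}.$$

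The new state determines $\sin2\varphi_{k-1}$, so the branch $j=0$ of $\Phi$ is at most two-to-one. Differentiating at fixed $\varphi_k$ and $\Lambda_{k+1}$, and multiplying by $\partial\Lambda_{k+1}/\partial\Lambda_k=\cos^2\theta_k$, shows that its absolute Jacobian is $\mathcal J_k$.

Let $\Gamma$ be the set of states with $\Lambda\le1$ whose orbits are infinite and have $j_k=0$ and $\mathcal J_k\ge3$ at every step. This set has finite measure, and $\Phi(\Gamma)\subset\Gamma$. The change of variables formula gives

$$3|\Gamma|\le2|\Phi(\Gamma)|\le2|\Gamma|.$$

So $\Gamma$ is null, and every run in the second alternative of Lemma 6 enters it. Thus (a) and (b) both fail for almost every run.

By Theorem 2, every infinite run satisfies Assumption 1. Lemma 1 gives $\beta_k-r_k\to0$, and part 1 follows from the failure of (a).

If convergence is Q-superlinear, then $\alpha_k\to1$ by (10), and hence $\omega_k\to1$. When $B_0\preceq A$, an infinite run has $\lambda_1>0$, so (b) holds. When $\rho\kappa<1$, backtracking gives $\omega_k\le\rho\kappa<1$ for $k\ge1$. So $j_k=0$ eventually, and (a) holds. This proves part 2. □

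## 6 Conclusions

The trial step (3) changes the local behavior of the BFGS method. Under Assumption 1, the algorithm of [2] is two-step superlinear when $\sigma(2+\mu)<1$ and only linear when $\sigma(2+\mu)>1$. Under Assumption 2, with $A$ nonscalar and $B_0-A$ semidefinite, its worst-case rate is $1/k!$ up to a geometric factor. In two variables with $B_0\preceq A$, it is then almost never Q-superlinear.

We have not treated the boundary case $\sigma(2+\mu)=1$, and the almost-everywhere result is proved only in two variables. We also do not claim that the exponent $1/4$ in Theorem 1 is sharp. Theorems 1 and 3 place the best exponent valid under Assumption 1 with $\sigma(2+\mu)<1$ between $1/4$ and $1$.
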